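\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\LN}[1]{\ensuremath{\mathcal{ALCN}(#1)}}
\newcommand{\LB}[1]{\ensuremath{\mathcal{ALC}\bar{\mathcal{N}}(#1)}}
\newcommand{\LQ}[1]{\ensuremath{\mathcal{ALCQ}(#1)}}
\newcommand{\ci}{\circ,{}^{-}}
\newcommand{\atleast}[1]{\exists^{\geq #1}}
\newcommand{\atmost}[1]{\exists^{\leq #1}}
\newcommand{\bigAnd}{\mathop{\mbox{\Large$\sqcap$}}}
\newcommand{\bigOr}{\mathop{\mbox{\Large$\sqcup$}}}
\newcommand{\NEXP}{\textsc{NExpTime}}
\DeclareMathOperator{\rdepth}{depth}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{A Short Undecidability Proof for Description Logics\\
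with Composition and Inversion of Roles\\ in Number Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Number restrictions on role chains let a Description Logic count the
individuals that lie at the end of a path. Grandi proved that concept
satisfiability for \ALC\ with such restrictions is undecidable when inverse
roles may occur both in number restrictions and in value restrictions. He left
open the case of \LN{\ci}, where they may occur in number restrictions only.

We give a short reduction of the domino problem, in which one counting argument
yields both the grid and the reachability of its points. The reduction stays
within \LN{\ci}, so it proves Grandi's theorem and also settles the open case.
We then derive his companion result, that satisfiability for the inverse-free
logic \LQ{\circ} is in \NEXP, from a small model property.
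\end{abstract}

\noindent\textbf{Keywords:} Description Logic, Number Restriction,
Undecidability, Domino Problem

\section{Introduction}

Description Logics describe a domain by means of \emph{concepts}, which denote
sets, and \emph{roles}, which denote binary relations. Whether one can reason
effectively in such a logic depends on the ways in which concepts and roles may
be combined, and in particular on the roles whose successors may be counted.
For a set $M$ of role constructors, chosen among composition ($\circ$),
inversion (${}^-$), union ($\sqcup$) and intersection ($\sqcap$), three
extensions of the basic logic \ALC\ have been studied. In \LN{M}, roles built
with $M$ occur only in unqualified number restrictions. In \LB{M} they may also
occur in value restrictions, and in \LQ{M} the number restrictions may moreover
be qualified. Thus
\begin{equation}\label{incl}
 \LN{M}\;\subseteq\;\LB{M}\;\subseteq\;\LQ{M}.
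\end{equation}

Baader and Sattler \cite{BS99} showed that concept satisfiability is decidable
for \LN{\circ} and undecidable for \LN{\circ,\sqcap} and \LN{\ci,\sqcup}.
Grandi \cite{Gra03} then established undecidability for \LB{\ci} and, by a
tableau algorithm, decidability for \LQ{\circ}. He listed \LN{\ci} as an open
case. We know of no later solution of that case, and of no other proof of his
undecidability theorem.

Grandi's reduction places constraints on two sorts of individuals, grid points
and centres of grid squares. A sequence of five lemmas and four corollaries
shows that the neighbours of a centre are unique, transfers uniqueness to the
points, closes the squares, and finally shows that one start individual reaches
the whole grid. In modal logic, such an individual is called a \emph{spy point}
\cite{BlS95,ABM99}.

In Sec.~\ref{undec} we replace this sequence by one counting argument. We
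constrain points but not squares, we count at distance two, and we use
\emph{one spy for each colour} of a periodic colouring of the grid. A point
must reach all $25$ spies through at most $25$ nearby individuals. It follows
at once that each of these individuals is watched by a spy and that no two have
the same colour. The first fact propagates the constraints, and the second
closes the squares. No value restriction on an inverse role is needed, so the
proof applies to \LN{\ci}. The price is a larger constant ($25$ in place of
$9$) and longer role chains.

Several ingredients are inherited. The division of a domino reduction into
three tasks is due to Baader and Sattler. From Grandi we take the role that
links squares with their corners, the combination of a periodic colouring with
an at-most restriction, and the use of an at-most restriction on a chain that
returns to the spy.

In Sec.~\ref{dec}, which is independent of Sec.~\ref{undec}, we reprove the
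decidability and complexity results of \cite{Gra03}. We do not use, or prove
correct, the tableau algorithms given there. Section~\ref{concl} concludes.

\subsection*{Preliminaries on Description Logics}

An interpretation $\I$ consists of a non-empty, possibly infinite, domain
$\Delta^\I$, a set $A^\I\subseteq\Delta^\I$ for each concept name $A$, and a
binary relation $R^\I$ on $\Delta^\I$ for each role name $R$. The role
constructors denote the corresponding operations on relations, where
$\rho\circ\sigma$ means a $\rho$-step followed by a $\sigma$-step. When $\I$ is
understood, we write $\rho(a)=\{b\mid (a,b)\in\rho^\I\}$ for the set of
\emph{$\rho$-successors} of $a$.

Concepts are built from concept names, $\top$ and $\bot$ by the Boolean
operations $\neg,\sqcap,\sqcup$ and by the following restrictions:
\begin{center}
\begin{tabular}{lll}
 value restrictions & $\forall\rho.C$
   & holds at $a$ iff $\rho(a)\subseteq C^\I$,\\
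 & $\exists\rho.C$
   & holds at $a$ iff $\rho(a)\cap C^\I\neq\emptyset$,\\
 number restrictions & $\atleast{n}\rho.C$
   & holds at $a$ iff $|\rho(a)\cap C^\I|\geq n$,\\
 & $\atmost{n}\rho.C$
   & holds at $a$ iff $|\rho(a)\cap C^\I|\leq n$.
\end{tabular}
\end{center}
A number restriction is \emph{unqualified} if $C=\top$, and $C$ is then
omitted. In \LN{M}, every number restriction is unqualified and the role in
every value restriction is a role name.

We call $\I$ a \emph{model} of $C$ if $C^\I\neq\emptyset$, and we call $C$
\emph{satisfiable} if it has a model. No terminological axioms are involved.
A concept $C$ is \emph{subsumed} by $C'$ if $C\sqcap\neg C'$ is unsatisfiable.
In particular, $C$ is unsatisfiable iff it is subsumed by $\bot$.

\section{Undecidability of \LN{\ci}}\label{undec}

\begin{definition}
A \emph{tiling system} $\D=(D,H,V)$ consists of a finite non-empty set $D$ of
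domino types and two relations $H,V\subseteq D\times D$. Let $e_1=(1,0)$ and
$e_2=(0,1)$. A \emph{tiling} of a set $X\subseteq\Z^2$ is a map $t:X\to D$ such
that
\[
 (t(z),t(z+e_1))\in H \qquad\text{and}\qquad (t(z),t(z+e_2))\in V,
\]
each condition being required whenever both of its points lie in $X$.
\end{definition}

By Berger's theorem \cite{Ber66}, it is undecidable whether a given tiling
system tiles $\Z^2$. Recall that a system which tiles the quadrant
$\mathbb{N}^2$ also tiles $\Z^2$. Indeed, by translation it tiles every square
$\{-n,\dots,n\}^2$. The tilings of these squares form an infinite, finitely
branching tree under restriction, and K\"onig's lemma gives an infinite branch.

Fix $\D$, and let $K=(\Z/5\Z)^2$ be the set of \emph{colours}. The colour of a
point $z\in\Z^2$ is its residue $\bar z\in K$, so every $5\times5$ block of
points contains each of the $25$ colours once. We use role names $U$, $R$, and
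$T_{k,d}$ for $(k,d)\in K\times D$, and we abbreviate
\[
 N:=R\circ R^-.
\]
In the intended model, $U$ leads from a root to $25$ spies and from each spy to
all points of its colour, while $R$ leads from a point to the four unit squares
around it.

\medskip\noindent\textbf{Grid specification.}
Each point will satisfy
\[
 G\;:=\;\atmost{25}(N\circ N)\;\sqcap\;\atleast{25}(N\circ N\circ U^-).
\]

\noindent\textbf{Local compatibility.}
A point shows that it has colour $k$ and domino type $d$ by having a
$T_{k,d}$-successor. The concept $L_{k,d}$ says that $(k,d)$ is its only such
label, and $C_k$ asks for matching right and upper neighbours:
\begin{align*}
 L_{k,d}\;&:=\;\atleast{1}T_{k,d}\;\sqcap
   \bigAnd_{(k',d')\neq(k,d)}\atmost{0}T_{k',d'},\\
 C_k\;&:=\bigOr_{\substack{(d,h)\in H\\ (d,v)\in V}}
   \Big(L_{k,d}\sqcap\atleast{1}(N\circ T_{k+e_1,h})
               \sqcap\atleast{1}(N\circ T_{k+e_2,v})\Big).
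\end{align*}
The disjunction ranges over triples $(d,h,v)$, and is $\bot$ if there are none.

\medskip\noindent\textbf{Total reachability.}
The root provides a spy for each colour and leaves room for no others:
\[
 E_\D\;:=\;\atmost{25}(U\circ U\circ N\circ N\circ U^-)\;\sqcap\;
   \bigAnd_{k\in K}\exists U.\big(\exists U.\top\sqcap
   \forall U.(G\sqcap C_k)\big).
\]
This is an \LN{\ci}-concept, and it is computable from $\D$.

\begin{lemma}\label{model}
If $\D$ tiles $\Z^2$, then $E_\D$ is satisfiable.
\end{lemma}

\begin{proof}
Let $t$ be a tiling. Take as domain the disjoint union of $\{r\}$,
$\{s_k\mid k\in K\}$, $\Z^2$, and the set of unit squares of the grid. Put
\begin{align*}
 U^\I&=\{(r,s_k)\mid k\in K\}\cup\{(s_{\bar z},z)\mid z\in\Z^2\},\\
 R^\I&=\{(z,Q)\mid z\text{ is a corner of the unit square }Q\},\\
 T_{k,d}^\I&=\{(z,z)\mid \bar z=k,\ t(z)=d\}.
\end{align*}
For $z\in\Z^2$, the sets $N(z)$ and $(N\circ N)(z)$ are the $3\times3$ and
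$5\times5$ blocks centred at $z$. The latter has $25$ points and contains all
colours, so $z$ satisfies $G$. It satisfies $C_{\bar z}$ through the disjunct
$(t(z),t(z+e_1),t(z+e_2))$. Hence $s_k$ witnesses the conjunct of $E_\D$ for
the colour $k$ at $r$. Finally, the chain $U\circ U\circ N\circ N\circ U^-$
leads from $r$ to the $25$ individuals $s_k$ only. So $r\in E_\D^\I$.
\end{proof}

\begin{lemma}\label{tiling}
If $E_\D$ is satisfiable, then $\D$ tiles $\Z^2$.
\end{lemma}

\begin{proof}
Let $r\in E_\D^\I$. For each $k\in K$, choose $s_k\in U(r)$ such that
$P_k:=U(s_k)$ is non-empty and contained in $(G\sqcap C_k)^\I$. Let
$P=\bigcup_kP_k$. By $C_k$, an element $p\in P_k$ has a $T_{k',d}$-successor
for exactly one pair $(k',d)$, and this pair has $k'=k$; put $\tau(p)=d$.
In particular the sets $P_k$ are pairwise disjoint, and so the $s_k$ are
distinct. By the second conjunct of $G$, every $p\in P$ has an $R$-successor,
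and therefore $p\in N(p)$.

We claim that for every $p\in P$,
\begin{equation}\label{key}
 (N\circ N)(p)\text{ consists of exactly one element from each }P_k.
\end{equation}
The chain $U\circ U\circ N\circ N\circ U^-$ leads from $r$ to each $s_k$, along
$r,s_k,q,q,q,s_k$ for any $q\in P_k$. By the first conjunct of $E_\D$, it leads
nowhere else. Since $p\in(U\circ U)(r)$, we get
$(N\circ N\circ U^-)(p)\subseteq\{s_k\mid k\in K\}$, and the second conjunct of
$G$ forces equality. Thus $(N\circ N)(p)$ meets each of the $25$ disjoint sets
$P_k$. By the first conjunct of $G$ it has at most $25$ elements, which
proves~\eqref{key}.

Now let $p\in P_k$. By \eqref{key} we have
$N(p)\subseteq(N\circ N)(p)\subseteq P$. So a disjunct of $C_k$ that holds at
$p$ supplies elements
\[
 x(p)\in N(p)\cap P_{k+e_1}\qquad\text{and}\qquad y(p)\in N(p)\cap P_{k+e_2}
\]
with $(\tau(p),\tau(x(p)))\in H$ and $(\tau(p),\tau(y(p)))\in V$. This defines
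maps $x,y:P\to P$. Both $x(y(p))$ and $y(x(p))$ belong to
$(N\circ N)(p)\cap P_{k+e_1+e_2}$, so they are equal by~\eqref{key}. Hence $x$
and $y$ commute, and for any $p_0\in P$ the map
\[
 t(m,n)=\tau\big(x^m(y^n(p_0))\big)
\]
is a tiling of $\mathbb{N}^2$. Therefore $\D$ tiles $\Z^2$.
\end{proof}

The two lemmas, Berger's theorem and the inclusions \eqref{incl} give the main
result. For \LB{\ci} and \LQ{\ci}, it is Theorem~1 of \cite{Gra03}.

\begin{theorem}\label{main}
In each of the logics \LN{\ci}, \LB{\ci} and \LQ{\ci}, concept satisfiability
and subsumption are undecidable.
\end{theorem}

\begin{remark}
The concept $E_\D$ contains no concept names. As in \cite{Gra03}, two role
names suffice, if we use the familiar device of coding labels by path lengths
(see, e.g., \cite{Hof15}). Number the pairs $(k,d)$ from $1$ onwards, and let
the $i$-th role $T_{k,d}$ abbreviate $U\circ\dots\circ U\circ R$, with $i$
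copies of $U$. The proof of Lemma~\ref{tiling} is unchanged. In
Lemma~\ref{model}, replace the $T_{k,d}$-loop at $z$ by a path that starts at
$z$, runs through fresh individuals and spells this chain.
\end{remark}

\section{Decidability of \LQ{\circ}}\label{dec}

Without inversion, a chain can only move away from the root, and a bounded
number of levels of a model suffices. Levels already underlie the termination
proofs in \cite{BS99,Gra03}. We combine them with the standard selection method
of modal logic \cite[Sec.~2.3]{BRV01}, and treat \LQ{\circ} together with its
extension from \cite{Gra03}.

\begin{definition}
A \emph{uniform role of length} $m\geq1$ is a combination, by $\sqcup$ and
$\sqcap$, of chains $R_1\circ\dots\circ R_m$ of exactly $m$ role names each.
\end{definition}

Let $C_0$ be a concept in which the role of every restriction is uniform.
Different restrictions may have roles of different lengths. Since
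$\exists\rho.C$, $\forall\rho.C$ and $\atmost{n}\rho.C$ are equivalent to
$\atleast{1}\rho.C$, $\neg\atleast{1}\rho.\neg C$ and
$\neg\atleast{n+1}\rho.C$, we may assume that only at-least restrictions occur.
Concept names, $\top$ and $\bot$ have depth $0$, a Boolean combination has the
largest depth of its parts, and $\rdepth(\atleast{n}\rho.C)=m+\rdepth(C)$ when
$\rho$ has length $m$. Let $c$ be the length of $C_0$, let
$\delta=\rdepth(C_0)\leq c$, and let $n_0$ be the largest of $1$ and the
numbers in $C_0$.

\begin{lemma}\label{small}
If $C_0$ is satisfiable, it has a model with at most $(1+cn_0)^\delta$
elements.
\end{lemma}

\begin{proof}
Let $a_0\in C_0^\I$. We select pairs $(a,i)$ with $a\in\Delta^\I$ and
\emph{level} $0\leq i\leq\delta$, starting with $(a_0,0)$. In round
$i=0,\dots,\delta-1$, we process each selected pair $(a,i)$ as follows. For
each subconcept $\atleast{n}\rho.C$ of $C_0$ that holds at $a$, with $\rho$ of
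length $m\leq\delta-i$, choose $n$ distinct witnesses $b\in\rho(a)\cap C^\I$.
For each witness $b$ and each chain of $\rho$ that leads from $a$ to $b$ in
$\I$, choose a path $a,b_1,\dots,b_m=b$ along this chain, and select the pairs
$(b_1,i+1),\dots,(b_m,i+m)$.

Processing a pair adds at most $cn_0$ pairs, all at higher levels. So every
selected pair of level below $\delta$ is processed, and at most
$(1+cn_0)^\delta$ pairs are selected. Define an interpretation $\J$ on the
selected pairs by
\begin{align*}
 (a,i)\in A^\J&\iff a\in A^\I,\\
 ((a,i),(b,j))\in R^\J&\iff (a,b)\in R^\I\text{ and }j=i+1.
\end{align*}
We show by induction on the subconcepts $B$ of $C_0$ that, for every selected
pair $(a,i)$ with $i+\rdepth(B)\leq\delta$,
\[
 (a,i)\in B^\J\iff a\in B^\I.
\]
Only the case $B=\atleast{n}\rho.C$ needs an argument. Let $m$ be the length of
$\rho$; the induction hypothesis applies to $C$ at level $i+m$. Every
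$\rho$-successor of $(a,i)$ in $\J$ has the form $(b,i+m)$ with
$(a,b)\in\rho^\I$, because this holds for each chain of $\rho$ and is preserved
by unions and intersections. Distinct successors therefore have distinct first
components, which gives the implication from left to right. Conversely, let
$a\in B^\I$, and let $b$ be one of the $n$ chosen witnesses. Every chain of
$\rho$ that leads from $a$ to $b$ in $\I$ leads from $(a,i)$ to $(b,i+m)$ in
$\J$. So $(b,i+m)$ is a $\rho$-successor of $(a,i)$, and it lies in $C^\J$ by
induction. Hence $(a,i)\in B^\J$.

Taking $B=C_0$ gives $(a_0,0)\in C_0^\J$.
\end{proof}

\subsection*{Complexity issues}

The bound of Lemma~\ref{small} is at most exponential in a polynomial of the
input length, even when numbers are written in binary. A nondeterministic
algorithm can guess an interpretation of the names in $C_0$ within this bound.
It then evaluates all roles and subconcepts bottom-up, in time polynomial in
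the sizes of the interpretation and of $C_0$. This proves the following.

\begin{theorem}
For \LQ{\circ}, and for its extension by unions and intersections of role
chains of equal length, concept satisfiability is in \NEXP\ and subsumption is
in \textup{co-}\NEXP, with numbers in unary or in binary.
\end{theorem}

\section{Conclusions}\label{concl}

With one spy for each colour, a single count shows that the neighbourhood of a
point stays inside the constrained part of a model and contains each colour
once. This gives a short proof of Grandi's undecidability theorem for \LB{\ci},
and shows that inverse roles in value restrictions are not needed for it:
\LN{\ci} is already undecidable. Without inversion, selecting witnesses level
by level recovers the \NEXP\ upper bound for \LQ{\circ}. We have not addressed
the other questions raised in \cite{Gra03}, namely the decidability of
\LQ{\circ,\sqcup} and the exact complexity of \LN{\circ} and \LQ{\circ}.

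\end{document}
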